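# On the local minima of the error curve of regularized linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ and the sample size $n$ grow proportionally, the misclassification rate of regularized linear discriminant analysis (RLDA) converges to a deterministic function of the ridge parameter. We ask whether this curve has a single minimum and, if not, how many local minima it can have and how poor they can be. The answers are governed by the condition number $\kappa$ of the population covariance matrix. For the three isotropic mean configurations of Wang and Jiang (2018), unimodality is guaranteed exactly when $\kappa\le2$, $\kappa\le4$ and $\kappa\le4$, respectively. For their eigenvector configuration it always holds. In the configuration underlying their tuning rule, the largest possible number of local minima has exact order $\kappa^{1/4}$, for every limit of $p/n$. There the worst local minimum has error $1/2-\Theta(\kappa^{-1/4})$, while the optimal error stays bounded away from $1/2$. For arbitrary mean directions, no bound on the number of local minima depends on $\kappa$ alone.

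## 1. Introduction

RLDA (Friedman, 1989) replaces the pooled sample covariance matrix $S_n$ in Fisher's rule by $S_n+\lambda I_p$. Its accuracy depends heavily on $\lambda$, which is usually chosen by minimizing an estimate of the error. Whether a descent or bracketing method can be trusted with this minimization depends on the shape of the error curve.

The value of the curve at a given $\lambda$ is well understood when $p$ and $n$ are comparable. Zollanvari and Dougherty (2015) estimated it consistently, Dobriban and Wager (2018) found its limit under random effects, and Elkhalil et al. (2017) treated unequal covariances. Wang and Jiang (2018) obtained the limit for a general mean difference and worked out three isotropic examples and an eigenvector example. They proposed selecting $\lambda$ by maximizing an estimate of a spectral criterion $R_1^2(\lambda)/R_2(\lambda)$, which also arises in precision matrix estimation (Wang et al., 2015). Lolas (2020) and Zhang et al. (2025) optimized over wider families of spectral corrections.

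We know of no result on the number of local optima of these curves. The closest work is that of Stephenson et al. (2021) on the leave-one-out loss of ridge regression. They show that it can fail to be quasiconvex, give sufficient conditions for quasiconvexity near a flat spectrum, and ask how many local optima there can be and how bad they are. We answer the corresponding questions for the limiting error of RLDA.

- We find the exact condition number up to which the curve must be unimodal in each example of Wang and Jiang, and for an arbitrary direction when the means are known.
- We show that the largest number of local optima of $R_1^2/R_2$ has order $\kappa^{1/4}$. One might expect one optimum per scale of the spectrum, hence order $\log\kappa$. The larger count comes from spectra whose error curve is constant to very high order at one point.
- We find the exact order of the accuracy at the worst local minimum.

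Section 2 introduces the curve. Section 3 treats unimodality, and Section 4 treats the number and cost of local minima. Section 5 gives examples. The proofs are in the Appendix.

## 2. The error curve

Take independent samples of sizes $n_1,n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with means $\bar X_1,\bar X_2$, and let $n=n_1+n_2$. Put $d_\lambda=\operatorname{tr}S_n(S_n+\lambda I_p)^{-1}$. The bias-corrected RLDA rule of Wang and Jiang assigns $X$ to class 1 when
$$
\Big(X-\frac{\bar X_1+\bar X_2}{2}\Big)^{\!\top}(S_n+\lambda I_p)^{-1}(\bar X_1-\bar X_2)+\Big(\frac1{2n_1}-\frac1{2n_2}\Big)\frac{d_\lambda}{1-d_\lambda/(n-2)}>0 .
$$
For $n_1=n_2$ this is ordinary RLDA. Its error is the average of the two class-wise errors, conditional on the samples.

Let $(x_i,v_i)$ be the eigenpairs of $\Sigma$, let $\mu=\Sigma^{-1/2}(\mu_1-\mu_2)$, and keep $\Delta=\|\mu\|>0$ fixed. We assume the following.

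- **(C1)** $p/n_j\to y_j\in(0,\infty)$. We write $y=y_1y_2/(y_1+y_2)$ and $\eta=(y_1+y_2)/\Delta^2$.
- **(C2)** All $x_i$ lie in $[x_-,x_+]\subset(0,\infty)$, and $p^{-1}\sum_i\delta_{x_i}\to H$ weakly. We write $\kappa=x_+/x_-$.
- **(C3)** $\Delta^{-2}\sum_i(v_i^\top\mu)^2\delta_{x_i}\to G$ weakly.

Every $(y,\eta)\in(0,\infty)^2$ and every pair of probability measures $H,G$ on $[x_-,x_+]$ can occur. For $t>0$ define
$$
w=w_t(x)=\frac{x}{x+t},\qquad a_k(t)=\int w^k\,dH,\qquad g_k(t)=\int w^k\,dG .
$$
Let $t_0=0$ if $y\le1$, and otherwise let $t_0$ solve $ya_1(t_0)=1$. The standard change of variable (cf. Silverstein and Choi, 1995)
$$
\lambda=t\{1-ya_1(t)\},\qquad \frac{d\lambda}{dt}=1-ya_2(t)>0,
$$
maps $(t_0,\infty)$ onto $(0,\infty)$. In this variable, Proposition 3.2 of Wang and Jiang reads as follows.

**Proposition 2.1 (Wang and Jiang, 2018).** *Under (C1)–(C3), for each $\lambda>0$ the error converges in probability to*
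$$
\mathcal R(\lambda)=\Phi\Big(-\frac{\Delta}{2\sqrt{P(t)}}\Big),\qquad P=\frac{g_2+\eta a_2}{g_1^2(1-ya_2)} . \tag{2.1}
$$
*If the true means replace the sample means and the correction is omitted, the limit is (2.1) with $\eta=0$.*

## 3. Unimodality

Call $\mathcal R$ *unimodal* if, for some $\lambda_*\in[0,\infty]$, it is strictly decreasing on $(0,\lambda_*)$ and strictly increasing on $(\lambda_*,\infty)$. We consider five cases. The first four are the examples in Sections 4.2 and 4.3 of Wang and Jiang, and (I1) has the same limit as the random effects model of Dobriban and Wager.

| Case | Mean difference | $G$ | $\kappa_*$ |
|---|---|---|---|
| (I1) | $\mu_1-\mu_2\propto\sum_iv_i$ | $dG\propto x^{-1}dH$ | $2$ |
| (I2) | $\Sigma^{-1/2}(\mu_1-\mu_2)\propto\sum_iv_i$ | $G=H$ | $4$ |
| (I3) | $\Sigma^{-1}(\mu_1-\mu_2)\propto\sum_iv_i$ | $dG\propto x\,dH$ | $4$ |
| (E) | an eigenvector of $\Sigma$ | a point mass | $\infty$ |
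| (K) | arbitrary, with known means ($\eta=0$) | arbitrary | $4$ |

**Theorem 3.1.** *In each of the five cases the following hold.*

*(i) If $\kappa\le\kappa_*$, then $\mathcal R$ is unimodal for every spectrum and all $y_1,y_2,\Delta$. Any stationary point is the global minimizer.*

*(ii) If $\kappa>\kappa_*$, there are a two-point spectrum $H$ and values of $y_1,y_2,\Delta$ for which $\mathcal R$ has a strict local maximum in $(0,\infty)$.*

These thresholds are uniform in $y$ and $\Delta$; the examples in (ii) have small $y$. When the means are estimated, some assumption on their direction is essential, however well conditioned $\Sigma$ is.

**Proposition 3.2.** *For every $\kappa>1$ and every integer $N$, there are $H,G,y_1,y_2,\Delta$ for which $\mathcal R$ has at least $N$ local minima.*

## 4. Local optima of the tuning criterion

We now take case (I2), on which the tuning rule of Wang and Jiang is based. Here
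$$
\mathcal R(\lambda)=\Phi\Big(-\frac{\Delta^2\sqrt{e(t)}}{2\sqrt{\Delta^2+y_1+y_2}}\Big),\qquad e=\frac{a_1^2}{a_2}-ya_1^2 , \tag{4.1}
$$
and $e$ is exactly their criterion $R_1^2/R_2$. The local minima of $\mathcal R$ are the local maxima of $e$, so they depend only on $y$ and $H$.

### 4.1. The number of local minima

Let $N(y,\kappa)$ be the largest number of local minima of (4.1) in $(0,\infty)$, over all probability measures $H$ on $[x_-,x_+]$.

**Theorem 4.1.** *For all $y>0$ and $\kappa\ge1$, the curve (4.1) has at most $268\,\kappa^{1/4}$ stationary points. For every $y>0$ there is $c(y)>0$ such that, for all sufficiently large $\kappa$,*
$$
c(y)\,\kappa^{1/4}\le N(y,\kappa)\le268\,\kappa^{1/4}.
$$

For the lower bound, we regard "$e$ is constant" as a differential equation for $a_1$. We show that $K$ Taylor coefficients of a suitable solution can be matched by a spectrum with $\kappa=O(K^4)$. A perturbation then splits the degenerate stationary point into about $K$ separate ones.

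**Remark 4.2.** If $\mathcal R$ has $N$ local minima, then with probability tending to one the finite-sample error curve has at least $N$. This follows from continuity and Proposition 2.1, applied at $2N+1$ points where $\mathcal R$ alternates.

### 4.2. The cost of a local minimum

Most of the minima in Theorem 4.1 must be shallow. Indeed, $a_1^2/a_2$ is nonincreasing, so the total ascent of $e$ is at most that of $-ya_1^2$, which is $\min(y,1/y)$. A shallow local minimum can nevertheless lie far above the global one.

**Theorem 4.3.** *Fix $y>0$.*

*(i) For every $H$, $\sup e\ge1-y$ if $y\le1/2$, and $\sup e\ge1/(4y)$ if $y\ge1/2$.*

*(ii) At every stationary point,*
$$
e\ge\min\Big\{\frac1{2+\sqrt{y\kappa}},\ \frac1{2y\sqrt\kappa}\Big\}.
$$

*(iii) For all sufficiently large $\kappa$, some two-point $H$ has a local maximum of $e$ at which $e\le3/\sqrt{y\kappa}$.*

By (4.1), for fixed $y_1,y_2,\Delta$ the worst local minimum has error $1/2-\Theta(\kappa^{-1/4})$. The optimally tuned error is bounded away from $1/2$ uniformly over all spectra.

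## 5. Examples

### 5.1. Autoregressive covariance

For $\Sigma=(\rho^{|i-j|})$ we may take $\kappa=(1+|\rho|)^2/(1-|\rho|)^2$. Theorem 3.1 guarantees unimodality for $|\rho|\le1/3$ in cases (I2), (I3) and (K), and for $|\rho|\le3-2\sqrt2$ in case (I1). The theoretical curves in Figure 3 of Wang and Jiang belong to case (E). They remain unimodal for every $\rho$, every eigenvector and every limiting ratio $p/n$.

### 5.2. Two groups of eigenvalues

In case (I2), take $y_1=y_2=2$, a Bayes error of $10\%$, and $H=0.9\,\delta_1+0.1\,\delta_{1000}$. Formula (4.1) gives the following values.

| $t$ | $1$ | $1000$ | $5000$ | $\infty$ |
|---|---|---|---|---|
| $\lambda$ | $0.45$ | $949$ | $4916$ | $\infty$ |
| $e$ | $0.6286$ | $0.1010$ | $0.1019$ | $0.1018$ |

A descent started from the naive Bayes end $\lambda=\infty$ stops at an error of about $37\%$. The choice $\lambda=0.45$ gives about $21\%$.

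## 6. Appendix

Write $D=t\,d/dt$, $w'=w_t(x')$ and $w_\pm=w_t(x_\pm)$. We repeatedly use
$$
Dw=-w(1-w),\qquad D(w-w')=-(w-w')(1-w-w'),\qquad Da_k=-k(a_k-a_{k+1}), \tag{6.1}
$$
the same formula for $Dg_k$, and
$$
w_+(1-w_-)=\kappa\,w_-(1-w_+),\qquad w_+-w_-\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{6.2}
$$

The next three lemmas serve the lower bound in Theorem 4.1. The first is the classical solution of the truncated moment problem (Karlin and Studden, 1966, Chapter II).

**Lemma 6.1.** *Let $\Lambda$ be a linear functional on real polynomials of degree at most $K$, with $\Lambda(1)=1$, and let $I$ be a compact interval. If $\Lambda(Q)\ge0$ whenever $Q\ge0$ on $I$, then $\Lambda$ is integration against a probability measure on $I$.*

If $\Lambda(Q)>0$ for every nonzero such $Q$, then by compactness the lemma also applies to all nearby functionals with $\Lambda(1)=1$.

**Lemma 6.2.** *There is an absolute constant $C_0$ such that, for $K\ge2$ and every polynomial $Q$ of degree at most $K$,*
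$$
\max_{u\in\mathbb C,\ |u|\le K^{-2}}|Q(u)|\le C_0K^{-2}\int_{K^{-2}}^{1/2}|Q(u)|\,\frac{du}{u^2}.
$$

*Proof.* With $u=\sin^2\theta$, consider the Jackson kernel
$$
J(u)=\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^4=\prod_{j=1}^{K-1}\Big(1-\frac{u}{\sin^2(j\pi/K)}\Big)^2 .
$$
On $(0,1]$ we have $0\le J(u)\le(K^2u)^{-2}$. Since $\sum_j\sin^{-2}(j\pi/K)=(K^2-1)/3$, we also have $|J|\ge4/9$ on the disc $|u|\le K^{-2}$.

The polynomial $QJ$ has degree at most $3K$. The disc lies within $2K^{-2}$ of an endpoint of $I=[K^{-2},1/2]$, so the Bernstein–Walsh inequality bounds $|QJ|$ on the disc by $C\max_I|QJ|$. Markov's inequality gives $\max_I|QJ|\le CK^2\int_I|QJ|$. (For both inequalities see Borwein and Erdélyi, 1995.) Combining these bounds proves the lemma. ∎

For a function $\alpha$ on a horizontal strip, write $\bar\alpha(s)=(2\pi)^{-1}\int_{-\pi}^{\pi}\alpha(s+i\theta)\,d\theta$.

**Lemma 6.3.** *Fix $y>0$. There are $\beta\in(0,1)$, $c>0$, $B\ge1$ and $L_0$ with the following property. For every $L\ge L_0$ there are $k>0$ and a function $\alpha$, holomorphic near $\mathcal Q=\{|\operatorname{Re}s|\le L,\ |\operatorname{Im}s|\le\pi\}$ and real on the real axis, such that:*

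*(a) $\alpha+\alpha'=\alpha^2/(k+y\alpha^2)$ and $0<y\alpha(0)<1$.*

*(b) For $s\in[-L,L]$ and $|\theta|\le\pi$, the function $\sigma=-\alpha'$ satisfies $\sigma(s)>0$ and $|\sigma'(s)|\le\beta\sigma(s)$, and*
$$
|\alpha(s+i\theta)-\alpha(s)|\le2\pi\sigma(s),\qquad \omega(s):=-\pi^{-1}\operatorname{Im}\alpha(s+i\pi)\ge c\,\sigma(s).
$$

*(c) The numbers $M_+=\bar\alpha(L)$ and $M_-=1-\bar\alpha(-L)$ satisfy $0\le M_\pm\le B\sigma(\pm L)$.*

*Proof.* The equation in (a) is $\alpha'=-\phi_k(\alpha)$, where
$$
\phi_k(z)=z-\frac{z^2}{k+yz^2}=\frac{z(yz^2-z+k)}{k+yz^2}.
$$
Put $z_0=\min\{1,1/(2y)\}$, $k_0=z_0-yz_0^2$ and $\gamma=1-2yz_0\in[0,1)$. Then $\phi_{k_0}(z_0)=0$ and $\phi_{k_0}'(z_0)=-\gamma$. Moreover, $\phi_{k_0}>0$ on $(0,1]\setminus\{z_0\}$, and $\phi_k>\phi_{k_0}$ on $(0,1]$ when $k>k_0$.

Let $c_0=\pi^{-1}\int_0^\pi\cos(\gamma\theta)\,d\theta>0$. Choose $\varepsilon_1>0$ with $\beta:=\gamma+\varepsilon_1<1$ and $\exp(\pi\varepsilon_1)-1\le c_0/2$. Choose a disc $\mathcal U$ centred at $z_0$ on which $|\phi_k'+\gamma|\le\varepsilon_1$ for all $k$ near $k_0$. Take its radius smaller than $z_0/2$, and also smaller than $1-z_0$ if $z_0<1$.

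Let $\alpha_{z,k}$ be the solution with $\alpha_{z,k}(0)=z$. The solution $\alpha_{z_0,k_0}$ is constant. By analytic dependence on the data, there is $\varepsilon_2>0$ such that $\alpha_{z,k}$ exists on the complex disc $|s|\le4$, with values in $\mathcal U$, whenever $|z-z_0|,|k-k_0|\le\varepsilon_2$.

We now choose an initial value $z_-(k)$ for $k$ slightly larger than $k_0$.

- If $y>1/2$, take $z_-(k)=z_0+\varepsilon_2<1$.
- If $y\le1/2$, then $z_0=1$. At $(z,k)=(1,k_0)$ the function $\bar\alpha_{z,k}(0)$ equals $1$ and has $z$-derivative $c_0$. Decrease $\varepsilon_2$ so that it is increasing in $z$ throughout. The implicit function theorem gives a continuous $z_-(k)$ with $z_-(k_0)=1$ and $\bar\alpha_{z_-(k),k}(0)=1$. A zero $z\in(1,z_-(k)]$ of $\phi_k$ would give $\bar\alpha_{z,k}(0)=z>1$, contradicting monotonicity.

Put $z_+=z_0-\varepsilon_2$. In both cases $\phi_k>0$ on $[z_+,z_-(k)]$. The travel time $\int_{z_+}^{z_-(k)}dz/\phi_k(z)$ is continuous in $k$, and by Fatou's lemma it tends to infinity as $k\downarrow k_0$. For every large $L$ we may therefore choose $k$ so that it equals $2L$.

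Let $\alpha$ be the real solution with $\alpha(-L)=z_-(k)$ and $\alpha(L)=z_+$. It stays within $\varepsilon_2$ of $z_0$, so it extends to a neighbourhood of $\mathcal Q$ with values in $\mathcal U$. This gives (a).

On $\mathcal Q$ we have $|\alpha''/\alpha'-\gamma|\le\varepsilon_1$. Hence $|\sigma'|\le\beta\sigma$ on $[-L,L]$, and
$$
\big|\alpha'(s+i\theta)+\sigma(s)\exp(i\gamma\theta)\big|\le c_0\sigma(s)/2 .
$$
Integrating in $\theta$ gives (b) with $c=c_0/2$.

Finally, $0<M_+<2$ and $\sigma(L)\ge\phi_{k_0}(z_+)>0$. If $y>1/2$, then $0<M_-<1$ and $\sigma(-L)\ge\phi_{k_0}(z_0+\varepsilon_2)>0$. If $y\le1/2$, then $M_-=0$. Thus (c) holds with $B$ independent of $L$. ∎

### 6.1. Proof of Proposition 2.1

This is only a change of notation. Let $m_0$ solve $m_0=\int(x\Gamma+\lambda)^{-1}dH(x)$, where $\Gamma=1-y(1-\lambda m_0)>0$, and put $t=\lambda/\Gamma$. Wang and Jiang prove convergence to
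$$
\Phi\Big(-\frac{H_1\Delta^2}{2\sqrt{H_2\Delta^2+(y_1+y_2)R_2}}\Big),
$$
where
$$
R_1=\frac{1-\lambda m_0}{\Gamma},\qquad R_2=\frac{1-\lambda m_0}{\Gamma^3}-\frac{\lambda}{\Gamma^4}\frac{d(\lambda m_0)}{d\lambda},
$$
$$
H_1=\frac{g_1(t)}\Gamma,\qquad H_2=\{(1+yR_1)^2+yR_2\}g_2(t).
$$
For known means, the third lemma of their Appendix gives the same limit without the term $(y_1+y_2)R_2$.

The equation for $m_0$ gives $1-\lambda m_0=a_1(t)$. Hence $\Gamma=1-ya_1$ and $\lambda\,d(\lambda m_0)/d\lambda=\Gamma(a_1-a_2)/(1-ya_2)$. Therefore
$$
R_1=\frac{a_1}\Gamma,\qquad R_2=\frac{a_2}{\Gamma^2(1-ya_2)},\qquad H_2=\frac{g_2}{\Gamma^2(1-ya_2)} .
$$
This yields (2.1), and also $R_1^2/R_2=e$. ∎

### 6.2. Proof of Theorem 3.1

**Part (i).** Put $f_1=g_2/g_1^2$ and $f_2=a_2/g_1^2$. By (6.1), $Df_j=2(a_2-a_3)Y_j$, where
$$
Y_1=\frac{g_1g_3-g_2^2}{g_1^3(a_2-a_3)},\qquad Y_2=\frac{g_1a_3-g_2a_2}{g_1^3(a_2-a_3)} .
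$$
Let $t_*$ be a stationary point of $P$, and put $q=P(t_*)$. Since $(P-q)(1-ya_2)=f_1+\eta f_2+qya_2-q$, we have
$$
D\{(P-q)(1-ya_2)\}=2(a_2-a_3)(Y-qy),\qquad Y=Y_1+\eta Y_2 .
$$
Thus $Y(t_*)=qy>0$, and $D^2P(t_*)$ has the sign of $DY(t_*)$. It suffices to prove that
$$
DY>0\quad\text{wherever }Y>0. \tag{6.3}
$$
Every stationary point is then a strict local minimum, so there is at most one.

Outside case (E), a degenerate $G$ gives $Y\equiv0$. In those cases we may assume that $G$ is not a point mass.

*Cases (K) and (I2).* Here $Y$ is a positive multiple of $Y_1$. Put $m=g_2/g_1$ and $W=\int w(w-m)^2dG$, so that $Y_1=W/\{g_1^2(a_2-a_3)\}$. Using (6.1) and $\int w(w-m)\,dG=0$, we obtain
$$
DW=\int w(w-m)^2(3w+2m-3)\,dG,\qquad D\log g_1=m-1,
$$
$$
D(a_2-a_3)=\int w^2(1-w)(3w-2)\,dH.
$$
Consequently, for any $H$ and any nondegenerate $G$,
$$
D\log Y_1=1+3\,\frac{\int w^2(w-m)^2dG}{\int w(w-m)^2dG}-3\,\frac{\int w^3(1-w)\,dH}{\int w^2(1-w)\,dH}>1-3(w_+-w_-). \tag{6.4}
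$$
By (6.2), the right side is nonnegative when $\kappa\le4$.

*Case (I3).* Let $\bar x=\int x\,dH$. The identity $x(1-w)=tw$ gives $a_{k+1}=(\bar x/t)(g_k-g_{k+1})$. Hence $Y_2=-(\bar x/t)Y_1$ and $Y=(1-\eta\bar x/t)Y_1$. So (6.3) follows from (6.4).

*Case (I1).* By (6.4) it suffices to show that $DY_2>0$ when $\kappa\le2$. With $a_0=1$, we have $g_k=(a_{k-1}-a_k)/(t\int x^{-1}dH)$. Thus $Y_2$ is a positive constant times
$$
\frac{t^2U}{(1-a_1)^3(a_2-a_3)},
$$
where
$$
U=a_3(1-a_1)-a_2(a_1-a_2)=\frac12\iint(w-w')^2(w+w'-ww')\,dH\,dH>0 .
$$
Fix $t$. By (6.1), $D\log Y_2$ is a function of $a_1,\dots,a_4$ that is increasing in $a_4$. The two-point Gauss quadrature for the law of $w$ preserves $a_1,a_2,a_3$, does not increase $a_4$, and has its nodes in $[w_-,w_+]$. We may therefore assume that $w$ takes two values $w_1<w_2$. Then
$$
D\log U=-2(1-w_1-w_2)-\frac{(1-w_1)(1-w_2)(w_1+w_2)}{w_1+w_2-w_1w_2}.
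$$
We also have $D\log(1-a_1)\le w_2$, $D\log(a_2-a_3)\le3w_2-2$ and $w_1+w_2>2w_1w_2$. It follows that
$$
D\log Y_2>2+2w_1-4w_2-2(1-w_1)(1-w_2)=2\{2w_1(1-w_2)-w_2(1-w_1)\}.
$$
The right side is nonnegative, because $w_2(1-w_1)\le\kappa\,w_1(1-w_2)$ and $\kappa\le2$.

*Case (E).* Now $g_k=w_0^k$, where $w_0$ is the value of $w$ at the atom of $G$. Thus $Y_1=0$ and
$$
Y_2=\frac{m-w_0}{w_0^2(1-m)},\qquad m=\frac{a_3}{a_2}.
$$
By the Cauchy–Schwarz inequality, $Dm=-m+3a_4/a_2-2m^2\ge-m(1-m)$. Since $Y_2$ is increasing in $m$, wherever $m>w_0$ we get
$$
D\log Y_2\ge-(1-m-w_0)+2(1-w_0)-m=1-w_0>0 .
$$
This proves (6.3) for every $\kappa$.

**Part (ii).** By scaling, take $[x_-,x_+]=[1/\kappa,1]$. Let $H=(1-\varepsilon)\delta_1+\varepsilon\delta_{1/\kappa}$ and $y=y_0\varepsilon$, with $\eta$ and $y_0$ fixed. In case (K) take $G=H$. Then $G$ gives mass $\nu\varepsilon+O(\varepsilon^2)$ to $1/\kappa$, where $\nu=\kappa$ in (I1), $\nu=1$ in (I2) and (K), and $\nu=1/\kappa$ in (I3).

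The variable $r=\kappa(1+t)/(1+\kappa t)$ ranges monotonically over $(1,\kappa)$. It satisfies $w_t(1/\kappa)=w_t(1)\,r/\kappa$ and $w_t(1)=\kappa(1-1/r)/(\kappa-1)$. Expanding (2.1) at fixed $r$ gives
$$
P=C_\varepsilon+\varepsilon\,\frac{\nu+\eta}{\kappa^2}\,\psi(r)+O(\varepsilon^2),
$$
where $C_\varepsilon$ does not depend on $r$ and
$$
\psi(r)=(r-b)^2+C\Big(1-\frac1r\Big)^2,\qquad b=\frac{\kappa\nu(1+\eta)}{\nu+\eta},\qquad C=\frac{y_0(1+\eta)\kappa^4}{(\nu+\eta)(\kappa-1)^2}.
$$
In (I2) and (K), $b=\kappa$. In (I1), $b\to\kappa^2$ as $\eta\to\infty$. In (I3), $b\to\kappa$ as $\eta\to0$. So when $\kappa>\kappa_*$ we can arrange that $b>4$.

Choose $y_0$ so that $C=8(b-2)$. Then $2\in(1,\kappa)$, $\psi'(2)=0$ and $\psi''(2)=4-b<0$. For small $\varepsilon$, the value of $P$ at $r=2$ therefore exceeds its values at two fixed points on either side. Since $P$ is analytic, it has a strict local maximum between them. ∎

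### 6.3. Proof of Proposition 3.2

Use the coordinate $\xi=1/x\in[\xi_1,\xi_2]$, in which $w=(1+t\xi)^{-1}$. Let $G$ give mass $1/2$ to each endpoint. Let $H_0$ give mass $1/4$ to each endpoint and spread the remaining mass uniformly in $\xi$. Since
$$
\frac1{\xi_2-\xi_1}\int_{\xi_1}^{\xi_2}\frac{d\xi}{(1+t\xi)^2}=\frac1{(1+t\xi_1)(1+t\xi_2)},
$$
the pair $(H_0,G)$ has $a_2\equiv g_1^2$.

Fix $0<t_1<\dots<t_{2N+1}$. The functions $1$ and $(1+t_j\xi)^{-2}$ are linearly independent. Hence some bounded $\chi$ satisfies $\int\chi\,d\xi=0$ and $\int(1+t_j\xi)^{-2}\chi\,d\xi=(-1)^{j+1}$ for all $j$.

For small $\varepsilon>0$, $H=H_0+\varepsilon\chi\,d\xi$ is a probability measure, and $a_2/g_1^2-1$ has sign $(-1)^{j+1}$ at $t_j$. Finally, $P/\eta\to a_2/g_1^2$ as $y\to0$ and $\eta\to\infty$. So for suitable $y$ and $\eta$, $P$ has a local minimum in each interval $(t_{2j-1},t_{2j+1})$. ∎

### 6.4. Proof of Theorem 4.1: the upper bound

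By (6.1),
$$
De=\frac{2a_1}{a_2^2}(yV_2-V_1), \tag{6.5}
$$
where
$$
V_1=a_1a_3-a_2^2=\frac12\iint ww'(w-w')^2dH\,dH,\qquad V_2=a_2^2(a_1-a_2).
$$
A point mass $H$ gives no stationary points, so assume $V_1>0$. We count the positive zeros of $\Psi=V_1-yV_2$, comparing $\Psi$ with $S=V_1+yV_2$.

*Step 1: the two ends.* Differentiating the integrands gives
$$
-4+6w_-\le D\log V_1\le-4+6w_+,\qquad-5+6w_-\le D\log V_2\le-5+6w_+ .
$$
Thus $|D\log S|\le5$ everywhere. Also, $D\log(V_1/V_2)\ge1/2$ when $t\le x_-/11$ or $t\ge11x_+$, so each of these two ranges contains at most one zero.

The ratio $V_1/V_2$ at least doubles across $[x_-/44,x_-/11]$. At one endpoint $t_1$ of this interval it therefore differs from $y$ by a factor of at least $\sqrt2$, which gives $|\Psi(t_1)|\ge S(t_1)/6$. Similarly, $|\Psi(t_2)|\ge S(t_2)/6$ for some $t_2\in[11x_+,44x_+]$.

*Step 2: counting zeros.* For complex $t\notin(-\infty,0]$ we have $|x+t|\ge(x+|t|)\cos(\frac12\arg t)$. Moreover,
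$$
V_1=\frac{t^2}2\iint\frac{xx'(x-x')^2\,dH\,dH}{(x+t)^3(x'+t)^3},\qquad V_2=\Big(\int\frac{x^2\,dH}{(x+t)^2}\Big)^2\int\frac{tx\,dH}{(x+t)^2}.
$$
Hence $|\Psi(t)|\le S(|t|)/\cos^{6}(\frac12\arg t)$.

We pass to a smaller half-plane to obtain a bounded function, a device familiar from Shapiro and Shields (1962). On $\operatorname{Re}z>1/2$ put
$$
F(z)=\frac{\Psi(t_1z^2)}{S(t_1)\,z^{16}} .
$$
There $\cos(\arg z)\ge1/(2|z|)$ and $S(t_1|z|^2)\le(4|z|)^{10}S(t_1)$. So $|F|\le2^{26}$, while $|F(1)|\ge1/6$.

Given any finite set of real zeros $z_j>1$, divide $F$ by the Blaschke factors $(z-z_j)/(z+z_j-1)$ and evaluate at $z=1$. This gives $\prod_j(1-1/z_j)\ge2^{-26}/6$, and hence $\sum_j1/z_j\le20$.

A zero of $\Psi$ in $(t_1,\sqrt{x_-x_+}\,]$ corresponds to $z_j\le\sqrt{44}\,\kappa^{1/4}$, so there are at most $133\,\kappa^{1/4}$ of them. The same argument with $\Psi(t_2/z^2)$ covers $[\sqrt{x_-x_+},t_2)$. The total is at most $2+266\,\kappa^{1/4}\le268\,\kappa^{1/4}$. ∎

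### 6.5. Proof of Theorem 4.1: the lower bound

Let $K\ge5$ be an integer, and let $A\ge\max\{2,\exp L_0\}$ be a constant, depending only on $y$, to be chosen below. Take $\alpha$ and $k$ from Lemma 6.3 with $L=\log(AK^2)$. Set
$$
x_+=ABK^2,\qquad x_-=1/x_+,\qquad\text{so that}\quad x_+/x_-=(AB)^2K^4. \tag{6.6}
$$

*Step 1: a moment functional.* Put $u=x/(1+x)$. For a real polynomial $Q$ of degree at most $K$, write $f(x)=Q(u)$ and define
$$
\Lambda(Q)=f(0)+\frac1{2\pi i}\oint_{\partial\mathcal Q}\alpha(s)f(-\exp s)\,ds .
$$
Then $\Lambda(1)=1$. For $t$ near $1$, the residue theorem gives
$$
\frac1{2\pi i}\oint_{\partial\mathcal Q}\alpha(s)\,w_t(-\exp s)\,ds=\alpha(\log t).
$$
Since $w_t(x)=\sum_j(1-t)^ju(1-u)^j$, the number $\Lambda\{u(1-u)^j\}$ is the coefficient of $(1-t)^j$ in $\alpha(\log t)$, for $0\le j\le K-1$. These $K$ polynomials and the constant $1$ form a basis. Thus a probability measure $H$ represents $\Lambda$ exactly when its function $a_1(t)$ has the same first $K$ Taylor coefficients at $t=1$ as $\alpha(\log t)$.

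*Step 2: strict positivity.* Suppose $Q\ne0$ and $f\ge0$ on $[x_-,x_+]$. The horizontal sides of $\mathcal Q$ contribute $\int_{-L}^L\omega(s)f(\exp s)\,ds$. On the vertical sides, we use the fact that $f$ has mean $f(0)$ on the circle $|x|=\exp(-L)$ and mean $f(\infty)$ on the circle $|x|=\exp L$. This gives $\Lambda(Q)=\Lambda_-+\Lambda_+$, where
$$
\begin{aligned}
\Lambda_-={}&\int_{-L}^0\omega(s)f(\exp s)\,ds+M_-f(0)\\
&-\frac1{2\pi}\int_{-\pi}^{\pi}\{\alpha(-L+i\theta)-\alpha(-L)\}\{f(-\exp(-L+i\theta))-f(0)\}\,d\theta,\\
\Lambda_+={}&\int_0^L\omega(s)f(\exp s)\,ds+M_+f(\infty)\\
&+\frac1{2\pi}\int_{-\pi}^{\pi}\{\alpha(L+i\theta)-\alpha(L)\}\{f(-\exp(L+i\theta))-f(\infty)\}\,d\theta .
\end{aligned}
$$
Let $Q_*=\max_{|u|\le K^{-2}}|Q(u)|>0$ and $\sigma_*=\sigma(-L)$. By the Schwarz lemma, $|Q(u)-Q(0)|\le2Q_*K^2|u|$ for $|u|\le K^{-2}$. We bound the three terms of $\Lambda_-$ in turn.

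- For $K^{-2}\le x=\exp s\le1$, Lemma 6.3(b) gives $\omega(s)\ge c\sigma_*(AK^2x)^{-\beta}\ge c\sigma_*A^{-\beta}(K^2x)^{-1}$. Since $ds/x=du/u^2$ and the integrand is nonnegative, Lemma 6.2 shows that the first term is at least $(c/C_0)A^{-\beta}\sigma_*Q_*$.
- We have $f(0)\ge f(x_-)-2Q_*K^2x_-\ge-2Q_*/(AB)$. By Lemma 6.3(c), the second term is at least $-2\sigma_*Q_*/A$.
- On the circle $|x|=\exp(-L)$ we have $|u|\le2/(AK^2)$. By Lemma 6.3(b), the third term has modulus at most $8\pi\sigma_*Q_*/A$.

Therefore
$$
\Lambda_-\ge\sigma_*Q_*\{(c/C_0)A^{-\beta}-28A^{-1}\}.
$$
Since $\beta<1$, this is positive once $A$ is large enough, independently of $K$. The substitution $x\mapsto1/x$, $u\mapsto1-u$ gives $\Lambda_+>0$ by the same estimates.

By Lemma 6.1, every list of $K$ Taylor coefficients sufficiently close to those of $\alpha(\log t)$ belongs to the function $a_1$ of some probability measure on $[x_-,x_+]$.

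*Step 3: splitting the stationary point.* Put $d=K-2$, and let $T_d$ be the Chebyshev polynomial of degree $d$. For small $\tau>0$ set
$$
e_\tau(t)=k+\tau^{d+1/2}\,T_d\Big(\frac{t-1}\tau\Big).
$$
As $\tau\to0$, this polynomial tends coefficientwise to the constant $k$. Consider the solution of
$$
a+t\,\frac{da}{dt}=\frac{a^2}{e_\tau+ya^2},\qquad a(1)=\alpha(0).
$$
By Lemma 6.3(a), its Taylor coefficients at $1$ tend to those of $\alpha(\log t)$. By Step 2, for small $\tau$ its first $K$ coefficients are those of $a_1$ for some $H_\tau$ on $[x_-,x_+]$.

Since $a_2=a_1+t\,da_1/dt$, the criterion $e$ of $H_\tau$ has $e_\tau$ as its Taylor polynomial of degree $d$ at $1$. For fixed $K$, the derivative $e^{(d+1)}$ is bounded on $[1/2,2]$ uniformly over all probability measures on $[x_-,x_+]$. Hence $e-e_\tau=O(\tau^{d+1})$ on $[1-\tau,1+\tau]$.

For small $\tau$, it follows that $e-k$ alternates in sign at the $d+1$ points $1+\tau\cos(j\pi/d)$. These points exceed $t_0$, because $ya_1(1)=y\alpha(0)<1$ and $|Da_1|\le1$. So $e$ has at least $\lfloor(K-3)/2\rfloor$ local maxima in $(t_0,\infty)$. In view of (6.6), taking $K=\lfloor\kappa^{1/4}/\sqrt{AB}\rfloor$ completes the proof. ∎

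### 6.6. Proof of Theorem 4.3

**Part (i).** Since $a_2\le a_1$, we have $e\ge a_1-ya_1^2$. On $(t_0,\infty)$ the function $a_1$ takes every value in $(0,\min\{1,1/y\})$. Maximizing over these values gives the claim.

**Part (ii).** Put $m=a_2/a_1\in[w_-,w_+]$, $r=a_1^2/a_2\le1$ and $\zeta=1-ya_2$, so that $e=r\zeta$. By (6.5), stationarity means $V_1=yV_2$. This can be rewritten as
$$
a_2-a_3=m\zeta(a_1-a_2)=(1-m)\zeta a_2 .
$$
Since $a_2-a_3=\int w^2(1-w)\,dH$, it follows that $w_-\le m\zeta$ and $1-w_+\le(1-m)\zeta$. By (6.2),
$$
\kappa m(1-m)\zeta^2\ge w_+(1-w_-)\ge m(1-m),
$$
so $\zeta\ge\kappa^{-1/2}$. Next,
$$
V_1=a_1\int w(w-m)^2dH\ge a_1w_-m^2(1-r),\qquad V_2=a_1m^4r^2(1-m).
$$
Using $m\le\kappa w_-$, we obtain $(1-r)^2\le1-r\le y\kappa r^2/4$. Hence $r\ge2/(2+\sqrt{y\kappa})$.

If $\zeta\ge1/2$, then $e\ge1/(2+\sqrt{y\kappa})$. If $\zeta<1/2$, then $r\ge a_2>1/(2y)$, and so $e\ge1/(2y\sqrt\kappa)$.

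**Part (iii).** Take $H=(1-\varepsilon)\delta_1+\varepsilon\delta_\kappa$ with $\varepsilon=\sqrt{7/(y\kappa)}$, and put $t=\kappa\tau$. As $\kappa\to\infty$, uniformly for $\tau\in[2,4]$,
$$
V_1\sim\frac{\varepsilon}{\kappa\tau(1+\tau)^3},\qquad V_2\sim\frac{\varepsilon^3\tau}{(1+\tau)^6},\qquad e\sim\varepsilon,\qquad ya_1\to0 .
$$
Thus $V_1/(yV_2)\to(1+\tau)^3/(7\tau^2)$, which equals $27/28$ at $\tau=2$ and $125/112$ at $\tau=4$. By (6.5), for large $\kappa$ the function $e$ has a local maximum in $(2\kappa,4\kappa)$. Its value there is $(1+o(1))\sqrt{7/(y\kappa)}\le3/\sqrt{y\kappa}$. ∎
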